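# The Price of Source Emulation in the Sender-Excited Model: Capacity, Discussion Rate and Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider secret key agreement over a finite-alphabet memoryless broadcast channel that is excited by one of the legitimate parties. Chou, Tan and Draper showed that, for degraded channels, coding the excitation $S$ can save $H(S|Y)$ bits of public discussion per channel use relative to i.i.d. excitation (source emulation). Here $Y$ is the receiver's output. We prove a matching converse for every such channel, at every key rate, and with interactive discussion. If the inputs depend only on private randomness and public messages, the saving is at most $H(S|Y)$. If they may also depend on the sender's own channel outputs, it is at most $H(S)$. Both bounds are attained. In particular, source emulation achieves the key capacity with unlimited two-way discussion, the classical counterpart of a recent quantum theorem of Singh and Wilde.

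We also compare reliability and secrecy exponents under unlimited discussion. Every adaptive protocol of fixed input composition has an exact non-adaptive simulation of the same length. Without fixed composition this fails. We give degraded channels on which adaptive excitation produces perfect keys at half of capacity or more, while non-adaptive excitation has a finite reliability or secrecy exponent at all rates above an arbitrarily small fraction of capacity.

## I. Introduction

Secret key agreement by public discussion has a source model and a channel model [1], [2]. A sender who controls a channel can always turn it into a source by transmitting i.i.d. symbols. This is called *source emulation*. She could instead use a codebook, react to public messages, or react to her own measurements. We ask how much these options are worth.

The sender-excited model of Chou, Tan and Draper [3] is a natural setting for the question. Alice feeds $S$ to a broadcast channel, and Alice, Bob and Eve observe $X$, $Y$ and $Z$. In [3] the input is fixed before transmission and only Alice speaks. Source emulation is then optimal when discussion is unlimited. However, for degraded channels a wiretap codebook lowers the discussion rate used to reach capacity from $H(S,X|Y)$ to $H(X|S,Y)$. That analysis does not say whether other strategies, on other channels or with Bob speaking, could save more or produce more key.

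### A. Related Work

Maurer [2] observed that source emulation gives a lower bound on the channel-model capacity with two-way discussion. Csiszár and Narayan [4] proved it tight when Eve has no channel output or her output is disclosed. Gohari and Anantharam [5] improved the general bounds. We know of no earlier proof of tightness for all classical channels. With several transmitters, tightness fails [6].

The closest work is that of Singh and Wilde [7]. For finite-dimensional quantum channels whose whole environment belongs to Eve, they prove that independent identical inputs achieve the two-way assisted key capacity. They run many copies of a protocol, a device they credit to Pirandola, and let Alice tell Bob which pre-shared outputs to use, as in port-based teleportation. Our simulation rests on the same two ideas, and Corollary 2 is the classical counterpart of their theorem. Their theorem leaves public communication unbounded, and their simulation reproduces the marginals of individual runs. Our concerns are the communication cost and the exponents.

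Rate-limited discussion for sources is studied in [8]–[10], and inputs that depend on the sender's observations in [11]. Lemma 8 below is a secrecy-preserving form of the principle that amortized communication equals information cost [12].

### B. Main Contributions: Discussion Rates and Error Exponents

Theorem 1 converts any protocol into source emulation with the same key rate. The extra discussion rate is at most $H(S|Y)$ if Alice's observations do not directly drive her inputs, and at most $H(S)$ in general. Thus the saving found in [3] is the largest possible in its model, even without degradedness and with interactive discussion. Proposition 6 shows that both bounds are exact on one family of channels. These results compare two rate regions. They do not give a single-letter formula for either.

For exponents, Theorem 3 shows that adaptivity is useless when the input composition is fixed and discussion is unlimited. Theorem 5 shows that otherwise it can turn finite exponents into infinite ones.

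### C. Paper Organization

Section II describes the model. Sections III and IV state the results on rates and on exponents. Section V analyzes two examples. Sections VI and VII contain the remaining proofs.

### D. Notation

All alphabets are finite, logarithms are binary, and $h$ is the binary entropy function. A subscript, as in $H_p(S|Y)$, gives the input distribution. We often use the following consequence of Fano's inequality: two distributions on $d$ points at variational distance $t$ have entropies within
$$t\log d+h(t) \tag{1}$$
of each other.

## II. Problem Setup

### A. Protocols

Fix a memoryless channel $W(x,y,z|s)$, a cost function $\Lambda$ on $\mathcal S$, and a budget $\Gamma\ge\min_s\Lambda(s)$. Alice and Bob hold independent private coins $M_A$ and $M_B$.

A *protocol of length $n$* is a fixed finite sequence of steps. Of these, $n$ are channel uses and the rest are public messages from Alice or Bob. Every input, message and key is a function of the acting party's coins, that party's past channel outputs, and the past messages. The transcript is $\Phi$, the keys $K_A,K_B$ lie in a set $\mathcal K$, and Eve sees $(Z^n,\Phi)$. The protocol is *admissible* if $\sum_i\Lambda(S_i)\le n\Gamma$ almost surely.

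**Definition 1 (Classes of protocols).** A protocol is

- *publicly steered* if each $S_i$ is a function of $M_A$ and the past messages;
- *open-loop* if $S^n$ is a function of $M_A$ and all messages follow the last channel use;
- a *$p$-emulation* if it is open-loop and $S^n$ is i.i.d. with law $p$;
- *forward* if Bob sends no messages.

The codes of [3] are open-loop and forward, once any encoder randomness is included in $M_A$. When $X$ is constant, every protocol is publicly steered. A $p$-emulation is the same thing as a source-model protocol for $((S,X),Y,Z)\sim pW$, because Alice can draw $M_A$ conditionally on $S^n$.

### B. Definitions

**Definition 2 (Rates).** A sequence of protocols with $\log|\mathcal K|=O(n)$ *achieves* $(R,R_\Phi)\in\mathbb R\times[0,\infty]$ if
$$\mathsf P(K_A\ne K_B)\to0,\qquad \tfrac1nI(K_A;Z^n,\Phi)\to0,$$
$$\liminf\tfrac1nH(K_A)\ge R,\qquad \limsup\tfrac1nH(\Phi)\le R_\Phi .$$
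Let $\mathcal E(p)$ be the set of pairs achieved by $p$-emulations, and let $C_{\rm src}(p)=\sup\{R:(R,\infty)\in\mathcal E(p)\}$. Let $C_\leftrightarrow(\Gamma)$ be the supremum of key rates achieved by admissible protocols with $R_\Phi=\infty$.

**Definition 3 (Exponents).** As in [3], the reliability and secrecy exponents of a sequence of protocols are
$$E=\liminf-\tfrac1n\log\mathsf P(K_A\ne K_B),\qquad F=\liminf-\tfrac1n\log I(K_A;Z^n,\Phi).$$

We need one standard fact [1, Lemma 2.2]. If parties holding $A$ and $B$ use independent private coins to produce a transcript $\Psi$, then
$$I(A;B|\Psi)\le I(A;B). \tag{2}$$
Equivalently, the *information cost* satisfies
$$\mathrm{IC}:=I(A;\Psi|B)+I(B;\Psi|A)\le I(A,B;\Psi)\le H(\Psi). \tag{3}$$

## III. Capacity and Discussion Rate Results

**Theorem 1 (The Price of Source Emulation).** *Suppose admissible protocols achieve $(R,R_\Phi)$. Then there is an input distribution $p$ with $\mathsf E_p\Lambda(S)\le\Gamma$ such that:*

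*(a) $(R,\;R_\Phi+H_p(S))\in\mathcal E(p)$.*

*(b) If the protocols are publicly steered, $(R,\;R_\Phi+H_p(S|Y))\in\mathcal E(p)$.*

*Any limit point of the average input distributions $\frac1n\sum_iP_{S_i}$ can serve as $p$. If the protocols are forward, the emulations can be taken forward.*

The proof is in Section VI. It also explains the gap $I_p(S;Y)$ between the two bounds. This is the largest rate at which Alice can pass her observations to Bob through the channel instead of announcing them.

**Corollary 2 (Two-Way Secret Key Capacity).** *For every channel $W$,*
$$C_\leftrightarrow(\Gamma)=\max_{p:\ \mathsf E_p\Lambda(S)\le\Gamma}C_{\rm src}(p).$$
*Every smaller key rate is achievable with $E>0$ and $F>0$.*

*Proof.* Theorem 1(a) with $R_\Phi=\infty$ gives the upper bound. Lemma 9 and compactness show that the maximum is attained.

Conversely, let $\mathsf E_p\Lambda\le\Gamma$. By Lemma 8, every rate below $C_{\rm src}(p)$ is achieved by $p$-emulations with positive exponents. It remains to meet the cost constraint. Let $s_0$ be a cheapest letter. If $\Gamma=\Lambda(s_0)$, the emulations are already admissible.

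Otherwise append $\lceil\eta n\rceil$ uses of $s_0$. The budget is then exceeded with exponentially small probability. Alice recognizes this event in advance and, when it occurs, sends $s_0$ throughout. By (1), the error probability, leakage and key entropy change by exponentially small amounts. Since $\eta>0$ is arbitrary, the claim follows. ∎

## IV. Error Exponent Results

Discussion is unlimited throughout this section.

### A. Fixed Composition

**Theorem 3 (Exact Simulation).** *Suppose the input of a length-$n$ protocol has type $\tau$ almost surely. Then there is an open-loop protocol of length $n$, with input uniform on the type class of $\tau$, that has the same law of $(K_A,K_B)$ and the same leakage. It is forward if the original protocol is.*

For arbitrary protocols, this gives a bound in terms of the *success* of a protocol,
$$\sigma=\max_Q\sum_{k,v}\min\Big\{\mathsf P\big(K_A=K_B=k,\,(Z^n,\Phi)=v\big),\ \frac{Q(v)}{|\mathcal K|}\Big\}, \tag{4}$$
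where $Q$ ranges over distributions of Eve's view. Thus $1-\sigma$ is the variational distance to the nearest ideal key.

**Corollary 4.** *For every length-$n$ protocol with success $\sigma$, some open-loop protocol with input uniform on a type class has the same length, the same key alphabet, and success at least $(n+1)^{-|\mathcal S|}\sigma$.*

In particular, adaptivity cannot change the exponential order of the best success at rates above capacity.

### B. Variable Composition

Below capacity, adaptivity can change the exponents.

**Theorem 5 (An Infinite Gain in Exponents).** *For each $\delta\in(0,0.1]$ there is a degraded binary-input channel, without cost constraint, whose key capacity lies in $[1-\frac{\delta}{1-\delta},\,1]$ and which has the following properties.*

*(a) An adaptive protocol achieves key rate $1/2$ with a uniform key, zero error and zero leakage. It uses no coins and no discussion.*

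*(b) Every sequence of open-loop protocols achieving a key rate above $h(\delta)$ has*
$$\min\{E,F\}\le\log\frac{1-\delta}{\delta},$$
*even with interactive discussion.*

So the capacity–reliability–secrecy region of [3] can be enlarged by letting Alice react to her observations, although the capacity cannot. The channel is given in Section V-B.

## V. Examples

### A. An Erasure Channel Attaining Both Bounds

Fix $\epsilon\in[0,1/2]$. The input $S$ is a bit, and Alice's observation $X$ is a pair of fresh fair bits. Bob sees $S$ erased with probability $\epsilon$ and each bit of $X$ erased with probability $1/2$, all independently. Eve's output is constant and there is no cost constraint. For uniform $S$ we have $H(S)=1$ and $H(S|Y)=\epsilon$.

**Proposition 6.** *This channel has key capacity $2-\epsilon$. With interactive discussion allowed, the least discussion rates that achieve it are:*

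| Class of protocols | Least $R_\Phi$ | Saving |
|---|---|---|
| Source emulation | $1+\epsilon$ | $0$ |
| Open-loop, or publicly steered | $1$ | $H(S\vert Y)$ |
| Unrestricted | $\epsilon$ | $H(S)$ |

*Proof of achievability.* We use linear Slepian–Wolf codes. If some linear functions of uniform bits are published, a complementary set of linear functions is uniform and independent of them, and serves as a key. All rates below are approached within an arbitrarily small margin.

With emulation, Alice publishes a syndrome of $(S^n,X^n)$ of rate $1+\epsilon$. This leaves key rate $3-(1+\epsilon)$.

In open loop, as in [3], she sends a uniform message of rate $1-\epsilon$ with a channel code and publishes a syndrome of $X^n$ of rate $1$. The key rate is $(1-\epsilon)+(2-1)$.

In the unrestricted case she works in blocks, in the spirit of [11]. For each block but the last, she computes the rate-$1$ syndrome of her observations. She sends a part of rate $1-\epsilon$ through the channel during the next block, using a code with small maximal error. She publishes the remaining part, of rate $\epsilon$. As the number of blocks grows, the key rate tends to $2-\epsilon$.

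*Proof of the converse.* For emulation we follow Tyagi's common-information argument [9]. The common information of the erasure source is known [13], but we include the short calculation.

Put $A=(S^n,X^n)$, $B=Y^n$ and $L=(K_A,\Phi)$. Applying (2) with the private coins included in the parties' variables, and then Fano's inequality, gives
$$H(K_A|\Phi)+I(A;B|L)\le I(A;B)+o(n)=n\big[1+(1-\epsilon)H_p(S)\big]+o(n).$$
With Corollary 2, this identifies the capacity. At key rate $2-\epsilon$ it forces $p$ to be uniform, $H(K_A|\Phi)=n(2-\epsilon)+o(n)$, and $I(A;B|L)=o(n)$.

Consider any law of a pair $(a,b)$ on $\{(0,0),(1,1),(0,?),(1,?)\}$, and let $g(t)=h(\min\{t,1/2\})$, a concave function. If $a$ and $b$ are independent, then either $a$ is constant or $b={?}$ surely. In both cases $H(a,b)\le g(\mathsf P(b={?}))$. By compactness, for each $\eta>0$ there is a constant $c$ such that every such law satisfies
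$$H(a,b)\le g(\mathsf P(b={?}))+\eta+c\,I(a;b).$$

Apply this to each of the $3n$ pairs $(a_i,b_i)$ making up $(A,B)$, conditionally on $(L,a^{i-1},b^{i-1})$. By the chain rule, the mutual informations sum to at most $I(A;B|L)$. Jensen's inequality then gives
$$H(A,B|L)\le n[h(\epsilon)+2+3\eta]+o(n).$$
Since $H(A,B)=n[h(\epsilon)+5]$ and $\eta$ is arbitrary, $H(L)\ge3n-o(n)$. Hence
$$H(\Phi)=H(L)-H(K_A|\Phi)\ge n(1+\epsilon)-o(n).$$
The other two lower bounds now follow from Theorem 1, in which $p$ must be uniform. ∎

### B. A Channel with Perfect Adaptive Keys

Let $\theta=\delta/(1-\delta)$. Alice and Bob both observe $X=Y=(Z,V)$, where $Z\in\{\mathsf e,\mathsf g\}$ is Eve's output and $V$ is a bit. The transition probabilities are:

| | $(\mathsf e,0)$ | $(\mathsf e,1)$ | $(\mathsf g,0)$ | $(\mathsf g,1)$ |
|---|---|---|---|---|
| $S=0$ | $1-\delta$ | $\delta$ | $0$ | $0$ |
| $S=1$ | $\theta$ | $0$ | $(1-\theta)/2$ | $(1-\theta)/2$ |

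The channel is degraded. By [3, Section III], its key capacity is $\max_pH(V|Z)\in[1-\theta,1]$.

Alice sends $S_1=0$ and then $S_2=1-V_1$. Both parties set $K=\max\{V_1,V_2\}$. Then $Z_1=\mathsf e$ always, and
$$\mathsf P(K=1,Z_2=\mathsf e)=\delta,\qquad \mathsf P(K=0,Z_2=\mathsf e)=(1-\delta)\theta=\delta,$$
$$\mathsf P(K=0,Z_2=\mathsf g)=\mathsf P(K=1,Z_2=\mathsf g)=\tfrac12-\delta .$$
So $K$ is a fair bit independent of $(Z_1,Z_2)$. Repeating this proves Theorem 5(a).

The protocol works because the second input makes the common value $V_1=0$ unlikely to be followed by $Z_2=\mathsf e$. This balances Eve's posterior exactly.

## VI. Proofs of Results in Section III

None of the constructions below makes Bob speak if he was silent before. This gives the statements about forward protocols.

### A. Rearranging the Channel Uses

Let $\mathcal P$ be a length-$n$ protocol whose input has type $\tau$ almost surely. Its *rearrangement* is the following open-loop protocol.

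Alice first transmits a uniformly random sequence of type $\tau$. The parties then run $\mathcal P$. When $\mathcal P$ calls for its $i$th input, Alice picks a position $\Pi_i$ uniformly among the unused positions where she transmitted that letter, and announces it. The outputs at position $\Pi_i$ serve as the $i$th outputs of $\mathcal P$.

**Lemma 7.** *The rearrangement almost surely never runs out of a required letter. The coins of $\mathcal P$, the reordered inputs and outputs, the messages of $\mathcal P$ and the keys have the same joint law as in $\mathcal P$. The permutation $\Pi$ is uniform and independent of all of them.*

*Proof.* Put $n_s=n\tau(s)$. Fix a permutation $\pi$ and an outcome $\omega=(m_A,m_B,s^n,x^n,y^n,z^n)$ that has positive probability under $\mathcal P$. The rearrangement produces $(\pi,\omega)$ exactly when three things happen: the coins are $(m_A,m_B)$, position $\pi_i$ carries $(s_i,x_i,y_i,z_i)$ for each $i$, and Alice makes the choices $\pi_1,\dots,\pi_n$. This has probability
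$$p(m_A)p(m_B)\cdot\frac{\prod_sn_s!}{n!}\prod_iW(x_i,y_i,z_i|s_i)\cdot\frac1{\prod_sn_s!}=\frac{\mathsf P_{\mathcal P}(\omega)}{n!}.$$
These probabilities sum to one, and $\omega$ determines the messages and keys. ∎

We will also need to force a composition. Let $\tau$ be a type of length $N$, where $N$ is at least the length of a given protocol. In the *$\tau$-rationed* protocol, Alice never sends a letter $s$ more than $N\tau(s)$ times. If an exhausted letter is called for, she sends the first letter still available. When the protocol ends, she sends the remaining letters in a fixed order.

### B. Distillation at the Information Cost

Announcing $\Pi$ takes $\log n!$ bits. The next lemma lets us pay only its information cost.

**Lemma 8.** *Let $A=(S^N,X^N)$, $B=Y^N$ and $D=Z^N$ be i.i.d. according to $pW$. Let a discussion based on $(A,B)$ have transcript $\Psi$, information cost $\mathrm{IC}$, and outputs $L_A,L_B$. Put*
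$$\kappa=H(L_A|D,\Psi)-H(L_A|L_B),\qquad \lambda=\mathrm{IC}+H(L_A|L_B).$$
*Then $(\kappa/N,\lambda/N)\in\mathcal E(p)$. For every $\eta>0$, the pair $(\kappa/N-\eta,\lambda/N+\eta)$ is achieved with fixed-length messages and $E,F>0$.*

We use the following known results.

- *Strong functional representation* [14]. For finite $(U,V)$ there is a finite $\Omega$, independent of $U$, such that $V$ can be represented as a function of $(U,\Omega)$ and $H(V|\Omega)\le I(U;V)+\log(I(U;V)+1)+4$.
- *Random binning* [15], [16]. Let $(U^\ell,V^\ell)$ be i.i.d. and let $f$ be a uniformly random binning of rate $r$. If $r>H(U|V)$, then $U^\ell$ can be recovered from $f(U^\ell)$ and $V^\ell$ with exponentially small average error. If $r<H(U|V)$, then $f(U^\ell)$ is exponentially close in variational distance to being uniform and independent of $(V^\ell,f)$.

*Proof.* Assume $\kappa>0$, since otherwise a constant key suffices. The coins are independent, so the joint law is unchanged if each message and output is drawn afresh from its conditional law given the acting party's source variable and the earlier messages.

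*Step 1: making the messages deterministic.* Run $m$ independent copies in parallel, and write bold letters for the $m$-tuples. Suppose Alice speaks in round $j$. For each value of $\boldsymbol\Psi^{j-1}$, apply the functional representation to the conditional law of $(\mathbf A,\boldsymbol\Psi_j)$. Collect the resulting auxiliary variables, taken independent, in $\Omega_j$. Then
$$H(\boldsymbol\Psi_j|\boldsymbol\Psi^{j-1},\Omega_j)\le I(\mathbf A,\mathbf B,\mathbf D;\boldsymbol\Psi_j|\boldsymbol\Psi^{j-1})+O(\log m).$$
Treat Bob's rounds in the same way. Let $\Omega=(\Omega_j)_j$, with components independent of each other and of the sources.

The transcript is now a function of $(\mathbf A,\mathbf B,\Omega)$, so $H(\boldsymbol\Psi|\Omega)=I(\mathbf A,\mathbf B,\mathbf D;\boldsymbol\Psi,\Omega)$. Summing over the fixed number of rounds gives
$$\gamma:=I(\mathbf A,\mathbf B,\mathbf D;\Omega|\boldsymbol\Psi)=O(\log m).$$
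The outputs are drawn with fresh private coins. Therefore
$$H(\mathbf L_A|\mathbf D,\boldsymbol\Psi,\Omega)\ge mH(L_A|D,\Psi)-\gamma, \tag{5}$$
$$H(\boldsymbol\Psi|\mathbf B,\Omega)+H(\boldsymbol\Psi|\mathbf A,\Omega)\le m\,\mathrm{IC}+2\gamma. \tag{6}$$
For (6) we used $H(\boldsymbol\Psi|\mathbf B,\Omega)=I(\mathbf A;\boldsymbol\Psi,\Omega|\mathbf B)$ and its mirror image.

*Step 2: binning.* Repeat Step 1 independently $\ell$ times, treating $\Omega^\ell$ and all binning functions as public coins. In each round the speaker sends only a bin index of the $\ell$ messages. Its rate slightly exceeds the entropy of the message given the listener's source variable, $\Omega$ and the earlier messages. These entropies sum to the left side of (6).

Alice then sends a bin index of $\mathbf L_A^\ell$ at a rate slightly above $mH(L_A|L_B)$. The key is a second, independent bin index of $\mathbf L_A^\ell$, at a rate slightly below $m\kappa-\gamma$. By (5), the margins can be chosen so that these two rates sum to less than $H(\mathbf L_A|\mathbf D,\boldsymbol\Psi,\Omega)$.

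Consider the experiment in which every decoder is handed the correct answer. There Eve's view is a function of $(\mathbf D,\boldsymbol\Psi,\Omega)^\ell$, the binning functions and Alice's last message. So the key is exponentially close to being uniform and independent of her view. The actual experiment differs from this one with exponentially small probability.

The error probability plus this variational distance is an average over the public coins. Fix a value of the coins that is no worse than average. By (1), the leakage and the key's entropy deficit are exponentially small. Choosing $m$ so that $\gamma/m$ is small, and discarding fewer than $mN$ surplus samples, gives the second claim.

The first claim follows by a diagonal choice of protocols as $\eta\to0$. The key alphabets stay of size $2^{O(n)}$ in any such choice, because $\kappa\le N\log|\mathcal Y|$ by (2). ∎

**Lemma 9.** *If $p_k\to p$ and points of $\mathcal E(p_k)$ converge to $(R,R_\Phi)$, then $(R,R_\Phi)\in\mathcal E(p)$.*

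*Proof.* Write $p_k=(1-t_k)p+t_kp_k'$, with $p_k'$ a distribution and $t_k\to0$. Given $n$ samples from $pW$, Alice publishes i.i.d. variables $J_1,\dots,J_n$. Each is blank with probability $1-t_k$, and is otherwise a quadruple $(s,x,y,z)$ drawn from $p_k'W$. Each non-blank $J_i$ replaces sample $i$. The resulting samples have law $(p_kW)^n$, and the parties run a $p_k$-emulation on them.

Given $J^n$, the discarded samples are independent of everything used. So the conditional entropy of the key given Eve's view falls by at most $nH(J_1)$. By (3), the information cost is at most $H(\Phi)+nH(J_1)$. Also $H(K_A|K_B)=o(n)$ by Fano's inequality, and $H(J_1)\to0$ as $k\to\infty$. Lemma 8 and a diagonal choice of protocols finish the proof. ∎

### C. An Entropy Balance

**Lemma 10.** *Consider any length-$n$ protocol with average input distribution $q$. Let $\Delta=H_q(S|Y)$ if it is publicly steered, and $\Delta=H_q(S)$ otherwise. Then*
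$$\begin{aligned}&H(S^n,X^n|Y^n,\Phi)+H(Y^n|S^n,X^n,\Phi)\\&\qquad\ge n\big[H_q(S,X|Y)+H_q(Y|S,X)-\Delta\big]-H(\Phi).\end{aligned} \tag{7}$$

*Proof.* At any moment, let $G$ consist of $M_A$, $M_B$ and the messages so far, and let $i$ be the number of completed channel uses. We track
$$\Theta=H(X^i|Y^i,G)+H(Y^i|X^i,G).$$
Initially $\Theta=0$. At the end, $\Theta$ is at most the left side of (7), because $(X^n,G)$ determines $S^n$.

A message $\Phi_j$ from Alice is a function of $(X^i,G)$. It leaves the second term unchanged and lowers the first by at most $H(\Phi_j|\Phi^{j-1})$. Bob's messages behave symmetrically. All messages together therefore lower $\Theta$ by at most $H(\Phi)$.

At the $i$th channel use, $S_i$ is a function of $(X^{i-1},G)$, and $(X_i,Y_i)$ is independent of the past given $S_i$. Put $\beta_i=I(S_i;Y_i|Y^{i-1},G)$. Then
$$\begin{aligned}H(X_i,Y_i|X^{i-1},Y^{i-1},G)&=H(X_i,Y_i|S_i),\\ H(X_i|X^{i-1},G)&=H(X_i|S_i),\\ H(Y_i|Y^{i-1},G)&=H(Y_i|S_i)+\beta_i .\end{aligned}$$
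So $\Theta$ changes by $H(X_i|S_i,Y_i)+H(Y_i|S_i,X_i)-\beta_i$. The two entropies are linear in $P_{S_i}$. Hence at the end
$$\Theta\ge n\big[H_q(X|S,Y)+H_q(Y|S,X)\big]-\sum_i\beta_i-H(\Phi).$$

If the protocol is publicly steered, $G$ determines $S_i$ and $\beta_i=0$. In general $\beta_i\le I(S_i;Y_i)$, so $\sum_i\beta_i\le nI_q(S;Y)$ by concavity. Since $H_q(X|S,Y)=H_q(S,X|Y)-H_q(S|Y)$, both cases of (7) follow. ∎

### D. Proof of Theorem 1

Fix one protocol $\mathcal P$ of length $n$, with $q$ and $\Delta$ as in Lemma 10. For large $m$, take $N=mn+\lceil m^{2/3}\rceil$ i.i.d. samples from $qW$. Denote the three parties' shares by $A,B,D$, as in Lemma 8.

*The discussion.* Alice announces the type $T$ of her inputs. Given $T$, those inputs are uniform on a type class. The parties can therefore run the rearrangement of the $T$-rationed version of $m$ independent consecutive runs of $\mathcal P$. The transcript is $\Psi=(T,\Pi,\tilde\Phi)$, where $\tilde\Phi$ lists the messages of the runs. The outputs $L_A,L_B$ list their keys.

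*Its entropies.* By Lemma 7, $\Pi$ is independent of $T$, the reordered samples, $\tilde\Phi$ and the keys, taken together. In any entropy conditioned on $\Psi$, we may thus reorder the samples and then drop $\Pi$.

Couple the rationed runs with $m$ unrationed runs that are independent of $T$. They agree unless the unrationed runs request some letter $s$ more than $NT(s)$ times. If $q(s)=0$, that letter is never requested. If $q(s)>0$, the mean supply exceeds the mean demand by $q(s)\lceil m^{2/3}\rceil$, and both have variance $O(m)$. By Chebyshev's inequality, the coupling fails with probability $O(m^{-1/3})$.

The samples, messages and keys range over $2^{O(m)}$ values. The type $T$ and the last $N-mn$ samples range over $2^{o(m)}$ values. So (1) gives, up to terms $o(m)$,
$$\begin{aligned}H(L_A|D,\Psi)&=mH(K_A|Z^n,\Phi),& H(L_A|L_B)&=mH(K_A|K_B),\\ H(A|B,\Psi)&=mH(S^n,X^n|Y^n,\Phi),& H(B|A,\Psi)&=mH(Y^n|S^n,X^n,\Phi),\end{aligned}$$
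where the right sides refer to one run of $\mathcal P$.

Since $H(A|B)+H(B|A)=N[H_q(S,X|Y)+H_q(Y|S,X)]$, Lemma 10 yields
$$\mathrm{IC}\le m\big[H(\Phi)+n\Delta\big]+o(m).$$

*The limits.* Apply Lemma 8 and let $m\to\infty$, using Lemma 9. We obtain
$$\Big(\frac{H(K_A|Z^n,\Phi)-H(K_A|K_B)}n,\ \ \frac{H(\Phi)+H(K_A|K_B)}n+\Delta\Big)\in\mathcal E(q). \tag{8}$$

Now let $\mathcal P$ run through admissible protocols achieving $(R,R_\Phi)$, along a subsequence on which $q\to p$. Admissibility gives $\mathsf E_p\Lambda\le\Gamma$. Fano's inequality gives $H(K_A|K_B)=o(n)$, and secrecy gives $H(K_A|Z^n,\Phi)\ge nR-o(n)$. The quantities $H_q(S|Y)\le H_q(S)$ are continuous in $q$. Lemma 9 applied to (8) now proves (a) and (b). ∎

## VII. Proofs of Results in Section IV

### A. Proofs of Theorem 3 and Corollary 4

For Theorem 3, use the rearrangement. Eve's view is in bijection with the triple formed by her reordered outputs, the original transcript and $\Pi$. By Lemma 7, the law of the keys and the leakage are unchanged. ∎

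For Corollary 4, fix an optimal $Q$ in (4) and split the probability there according to the input type $\tau$. For nonnegative numbers, $\min\{\sum_\tau a_\tau,b\}\le\sum_\tau\min\{a_\tau,b\}$. There are at most $(n+1)^{|\mathcal S|}$ types, so one type alone contributes at least $(n+1)^{-|\mathcal S|}\sigma$.

The $\tau$-rationed protocol gives every outcome of that type at least its original probability. Its rearrangement has at least the same success, as is seen by taking the product of $Q$ with the uniform law of $\Pi$. ∎

### B. Proof of Theorem 5(b)

Suppose open-loop protocols for the channel of Section V-B have $E,F>\log(1/\theta)$. Let $\mathcal B$ be the event that $Z_i=\mathsf e$ for every $i$. It has probability at least $\theta^n$ under every input sequence. Hence $\mathsf P(K_A\ne K_B|\mathcal B)\to0$. Moreover,
$$I(K_A;Z^n,\Phi)\ge\mathsf P(\mathcal B)\,D\big(P_{K_A\Phi|\mathcal B}\,\big\|\,P_{K_A}\times P_{\Phi|\mathcal B}\big),$$
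so this divergence tends to zero. Pinsker's inequality and (1) give $H(K_A)=H(K_A|\Phi,\mathcal B)+o(n)$.

All messages follow the channel uses, so (2) applies under the law conditioned on $\mathcal B$. With Fano's inequality, it gives
$$\begin{aligned}H(K_A|\Phi,\mathcal B)&\le I(K_A;K_B|\Phi,\mathcal B)+o(n)\\&\le I(M_A,Y^n;M_B,Y^n|\mathcal B)+o(n)\\&=H(V^n|\mathcal B)+o(n).\end{aligned}$$
The last step holds because $M_B$ is independent of $(M_A,Y^n)$.

In open loop, the outputs are independent given $S^n$. Therefore $\mathsf P(V_i=1|S^n,\mathcal B)$ equals $\delta$ or $0$, and $\mathsf P(V_i=1|\mathcal B)\le\delta$. It follows that $H(V^n|\mathcal B)\le nh(\delta)$, so the key rate is at most $h(\delta)$. ∎
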